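# A characterisation of learnability for prediction sets of bounded expected size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of set predictors can be learned when the constraint is on the expected size of the prediction sets. Size may be the number of labels or Lebesgue measure, so the setting includes classification, regression, and minimum-volume confidence sets. A class is learnable if and only if a combinatorial parameter, its excess dimension, is finite at every scale. Our upper and lower bounds on the sample size are both linear in this dimension. The characterisation also covers learners that may exceed the optimal size by any fixed factor.

## 1 Introduction

A set predictor answers each object with a set of labels. It is judged by its coverage, the probability that the set contains the true label, and by the expected size of the set. When the distribution of the data is known, the Neyman–Pearson lemma gives the best trade-off: one thresholds the conditional probability of the label (see [16], Theorem 1). When the distribution is arbitrary and unknown, a learner can only hope to compete with a given class of set predictors. This paper answers the question of which classes allow it.

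Two kinds of partial answers are available:

- For expected size or volume, finite VC dimension and similar conditions are sufficient [15, 1, 9]. Gao, Shan, Srinivas, and Vijayaraghavan [10] compete approximately with well-conditioned convex sets, and observe that finite VC dimension therefore appears not to be necessary. We know of no earlier necessary and sufficient condition.
- For a bound $\ell$ on the number of labels at *every* object, and single-valued competitors, learnability is characterised by the DS dimension when $\ell=1$ [5, 2] and by the $\ell$-DS dimension in general [4]. The optimal dependence on these dimensions was obtained by Pabbaraju [14], building on [11].

The second kind of answer does not extend to the first setting. A competitor may save size at some objects and spend it at others, and the data do not show where it does so. This alone can make a class with two labels unlearnable.

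In Section 2 we define the excess dimension. Section 3 states that it characterises learnability, bounds the sample size in both directions, and gives examples. Section 4 constructs the main component of the learner, an elimination procedure that closes the gap between the size of a candidate set and a lower estimate of the competitor's size. Section 5 completes the proofs, and Section 6 lists what remains open.

We take the object space to be countable and assume that labels have conditional densities, on which we impose no bounds or smoothness. These assumptions serve to keep learners measurable, and the second is vacuous in classification. None of our bounds depends on the number of objects or labels.

## 2 Criteria of Learnability and the Excess Dimension

Let $\mathbf X$ be a countable *object space* and $(\mathbf Y,\mu)$ a $\sigma$-finite *label space* with $\mu(\mathbf Y)=\infty$. The main cases are $\mathbb N$ with counting measure and $\mathbb R^p$ with Lebesgue measure. Equip $\mathbf Z:=\mathbf X\times\mathbf Y$ with the product $\pi$ of counting measure and $\mu$. A *distribution* is a probability measure $Q\ll\pi$ on $\mathbf Z$.

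A *set predictor* $h$ assigns a measurable set $h(x)\subseteq\mathbf Y$ to each object. Put
$$\operatorname{cov}_Q(h):=Q\{(x,y)\mid y\in h(x)\},\qquad \operatorname{size}_Q(h):=\mathbb E_{(x,y)\sim Q}\,\mu(h(x)).$$

A *learner* using $n$ examples is a measurable function $\phi:\mathbf Z^n\times\mathbf Z\to[0,1]$. Given $S\sim Q^n$ and an independent uniform $\tau\in[0,1]$, it outputs
$$\Gamma(x):=\{y\mid\phi(S,(x,y))>\tau\}.$$
Any randomised algorithm can be put in this form without changing its expected coverage or size, by letting $\phi$ be the probability that it includes $y$.

### 2.1 Two criteria

Fix a non-empty class $\mathcal H$ of set predictors and a factor $c\ge1$; the basic case is $c=1$. The *price* of $h$ at $x$ is $\kappa_h(x):=c\,\mu(h(x))$. With $\sup\emptyset:=0$, put
$$\operatorname{opt}_Q(s):=\sup\{\operatorname{cov}_Q(h)\mid h\in\mathcal H,\ c\operatorname{size}_Q(h)\le s\}.$$

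One can prescribe either the size, as in [7], or the coverage, as in [15, 9] and in conformal prediction.

- Let $m(s,\epsilon)$ be the least $n$ for which some learner satisfies, for all $Q$,
$$\mathbb E\operatorname{size}_Q(\Gamma)\le s,\qquad \mathbb E\operatorname{cov}_Q(\Gamma)\ge\operatorname{opt}_Q(s)-\epsilon.$$
The class is *learnable at prescribed size* if $m(s,\epsilon)<\infty$ for all $s>0$ and $\epsilon\in(0,1)$.
- The class is *learnable at prescribed coverage* if, for all $\alpha,\epsilon\in(0,1)$ and $0<s_-<s_+$, some learner satisfies
$$\mathbb E\operatorname{cov}_Q(\Gamma)\ge1-\alpha,\qquad \mathbb E\operatorname{size}_Q(\Gamma)\le(1+\epsilon)s$$
for all $Q$ and $s\in[s_-,s_+]$ with $\operatorname{opt}_Q(s)\ge1-\alpha+\epsilon$.

In neither case does $\Gamma$ have to belong to $\mathcal H$.

### 2.2 The excess dimension

Let $F$ be a subset of a product of finite alphabets; we call its elements *patterns*. A *line* of $F$ in direction $i$ is a maximal non-empty subset of $F$ whose patterns agree outside coordinate $i$. We identify a line with the set of its $i$th entries.

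Let $0<\gamma\le K$. Take objects $x_1,\dots,x_d$, not necessarily distinct, and *budgets* $s_1,\dots,s_d\in[0,K]$. For each $i$ take a finite family $\mathcal A_i$ of disjoint subsets of $\mathbf Y$ of finite positive measure, called *cells*. A predictor $h$ *realises* a pattern $\sigma\in\prod_i(\mathcal A_i\cup\{\bot\})$ if, for every $i$:

- $\sigma_i\subseteq h(x_i)$ and $\kappa_h(x_i)\le K$ when $\sigma_i$ is a cell;
- $\kappa_h(x_i)\le s_i$ when $\sigma_i=\bot$.

An *excess cube* of dimension $d$ at scale $(\gamma,K)$ is a non-empty set of patterns, each realised by some $h\in\mathcal H$, in which every line in every direction $i$ contains $\bot$ and contains cells of total measure at least $s_i+\gamma$. The *excess dimension* $d(\gamma,K)$ is the supremum of the dimensions of such cubes, or $0$ if there are none.

Intuitively, whatever has been required at the other objects, the class can still be cheap at $x_i$. It can also cover any one of a collection of cells there, and that collection is too large to be covered cheaply. The use of lines comes from the pseudo-cubes of [5, 2].

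## 3 Learnable Classes

**Theorem 1.** *For every class $\mathcal H$ and factor $c\ge1$, the following are equivalent:*

(a) *$\mathcal H$ is learnable at prescribed size;*

(b) *$\mathcal H$ is learnable at prescribed coverage;*

(c) *$d(\gamma,K)<\infty$ for all $0<\gamma\le K$.*

We derive it from two quantitative statements.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $s>0$ and $\epsilon\in(0,1)$,*
$$m(s,\epsilon)\le C\Bigl(d\bigl(\tfrac{\epsilon s}{15},\tfrac{15s}{\epsilon}\bigr)+1\Bigr)\frac{\ln^2(2/\epsilon)}{\epsilon^8}.$$

**Theorem 3.** *Suppose there is an excess cube of dimension $d\ge4K/\gamma$ at scale $(\gamma,K)$. Put*
$$\epsilon_0:=\frac{\gamma^2}{200K^2},\qquad \beta:=\frac1d\Bigl\lfloor\frac{\gamma d}{4K}\Bigr\rfloor.$$
*There are a multiple $s$ of $\gamma/8$ in $[\gamma/4,2K]$ and a finite set $\mathcal Q$ of distributions, all satisfying $\operatorname{opt}_Q(s)\ge\beta$, with the following property. Every learner using at most $\gamma d/(16K)$ examples has, for some $Q\in\mathcal Q$,*
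$$\mathbb E\operatorname{size}_Q(\Gamma)>s+\gamma/8\quad\text{or}\quad\mathbb E\operatorname{cov}_Q(\Gamma)<\beta-\epsilon_0.$$
*In particular, $m(s,\epsilon_0)>\gamma d/(16K)$.*

For classification with bounded competitors we obtain the usual dependence on $\epsilon$.

**Theorem 4.** *Let $\mu$ be counting measure on $\mathbb N$, let $c=1$, and suppose $|h(x)|\le K$ for all $h$ and $x$, where $K$ is a positive integer. Then, for $s\ge1$,*
$$m(s,\epsilon)=\tilde O\bigl(K^5(d(1,K)+1)/\epsilon^2\bigr),$$
*where $\tilde O$ hides logarithmic factors in $K$, $d(1,K)$, and $1/\epsilon$.*

Theorems 2–4 are proved in Section 5.

*Proof of Theorem 1.* Theorem 2 gives (c)⇒(a).

For (a)⇒(b), put $u_j:=s_-(1+\epsilon/2)^j$ for $j=0,\dots,J$, where $u_J\ge s_+$. For each $j$ take a learner for size $u_j$ and accuracy $\epsilon/4$, and let $C_j$ be its expected coverage. By independent repetitions of training and testing, estimate all $C_j$ to within $\epsilon/8$, with probability of failure at most
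$$\eta:=\min\{3\epsilon/8,\ \epsilon s_-/(2u_J)\}.$$
Choose the least $j$ whose estimate is at least $1-\alpha+\epsilon/2$, or $J$ if there is none. Run that learner on fresh data.

Suppose $s\in[s_-,s_+]$ and $\operatorname{opt}_Q(s)\ge1-\alpha+\epsilon$. If the estimates are accurate, the first $j$ with $u_j\ge s$ passes the test. The chosen $j$ then has $u_j\le(1+\epsilon/2)s$ and $C_j\ge1-\alpha+3\epsilon/8$. Inaccurate estimates cost at most $\eta$ in expected coverage and $\eta u_J$ in expected size, which gives (b).

For (b)⇒(c), suppose $d(\gamma,K)=\infty$, and take the learner provided by (b) for
$$1-\alpha=\frac{\gamma}{4K}-\epsilon_0,\qquad \epsilon=\frac{\epsilon_0}2,\qquad [s_-,s_+]=[\gamma/4,2K].$$
Apply Theorem 3 to a cube of large dimension. Then
$$1-\alpha+\epsilon\le\beta\le1-\alpha+\epsilon_0,\qquad (1+\epsilon)s\le s+\gamma/8,$$
and the learner uses at most $\gamma d/(16K)$ examples. This contradicts Theorem 3. ∎

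The following examples compare the excess dimension with the earlier conditions.

- Let $\mu$ be counting measure and let every $h(x)$ be a singleton. Every excess cube contains $(\bot,\dots,\bot)$, so its budgets are at least $c$. Its patterns without $\bot$ therefore form a set all of whose lines have more than $\lfloor c\rfloor$ labels, which is the configuration defining the $\lfloor c\rfloor$-DS dimension. Conversely, such a configuration becomes an excess cube with budgets $c$ when we allow any entries to be replaced by $\bot$. Hence $d(\gamma,K)$ is the $\lfloor c\rfloor$-DS dimension whenever $K\ge c$ and $\gamma\le\lfloor c\rfloor+1-c$.

- Let $\mathbf X$ be infinite and let $\mathcal H$ consist of all predictors with values $\{0\}$ and $\{0,1\}$. For each $\ell$, the values of size at most $\ell$ fit in one fixed list of length $\ell$, so list learning sees no obstacle. But the cells $\{0\},\{1\}$ with budgets $c$ give excess cubes of every dimension when $c<2$, and there are none when $c\ge2$. The class is learnable exactly for $c\ge2$.

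- Let $\mathbf X$ be a singleton, $c=1$, and $\mathcal H$ the closed convex subsets of $[0,1]^p$, $p\ge2$. The VC dimension is infinite. Choose $\rho>0$ with $(1+2\rho)^p-1<\gamma$. By Steiner's formula and the monotonicity of intrinsic volumes, the $\rho$-neighbourhood of $h\in\mathcal H$ has volume less than $\mu(h)+\gamma$. In an excess cube, start from $(\bot,\dots,\bot)$ and fill in the coordinates in turn. At step $i$, some available cell contains a point $y_i$ outside the $\rho$-neighbourhood of a set realising the current pattern. That set contains $y_1,\dots,y_{i-1}$. So the $y_i$ are $\rho$-separated points of $[0,1]^p$, the dimension is finite, and the class is learnable.

## 4 Weighted Lists and Elimination

### 4.1 Weighted lists

Let $F\subseteq\Sigma_1\times\dots\times\Sigma_n$, where the alphabets are finite. Give each symbol of each $\Sigma_i$ a positive weight, and fix thresholds $t_i>0$. Call $I\subseteq\{1,\dots,n\}$ *heavy* if the projection $F|_I$ has a non-empty subset in which every line in every direction $i\in I$ weighs more than $t_i$.

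For unit weights and equal thresholds, the next lemma is Pabbaraju's density bound [14], which rests on the spanning argument of Hanneke, Meng, Moran, and Shaeiri [11]. We reproduce their argument and then pass to general weights.

**Lemma 1.** *Suppose $F\neq\emptyset$ and no set of size $d+1$ is heavy. Let $w_i(\sigma)$ be the weight of the line of $F$ through $\sigma$ in direction $i$. Then some $\sigma\in F$ satisfies*
$$\sum_{i=1}^n\bigl(1-t_i/w_i(\sigma)\bigr)^+\le d.\tag{1}$$

*Proof.* First let all weights be $1$ and all $t_i$ be integers. Identify the symbols of $\Sigma_i$ with distinct values of a real variable $z_i$. Monomials then span the real functions on $F$. Call $i$ *high* in a monomial if the exponent of $z_i$ is at least $t_i$, and *low* otherwise.

Let $|I|=d+1$. We claim that every function on every $G\subseteq F|_I$ is a linear combination of monomials in $(z_i)_{i\in I}$ that each have a low coordinate in $I$. Use induction on $|G|$. Since $I$ is not heavy, a non-empty $G$ has a line $e$, in some direction $i$, with $|e|\le t_i$. Match the function on $G\setminus e$ by induction. Then correct it on $e$ by adding a polynomial in $z_i$ of degree less than $t_i$, multiplied by the polynomial indicator of the other coordinates of $e$. The correction vanishes on $G\setminus e$, which proves the claim.

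If a monomial has more than $d$ high coordinates, apply the claim to $d+1$ of them. This expresses it on $F$ through monomials with fewer high coordinates. Hence the functions on $F$ have a basis of $|F|$ monomials with at most $d$ high coordinates each.

The basis elements in which $i$ is low restrict to polynomials of degree less than $t_i$ on each line $e$ in direction $i$. They are linearly independent, so there are at most $\sum_e\min\{|e|,t_i\}$ of them. Thus $i$ is high in at least $\sum_e(|e|-t_i)^+$ basis elements. Summing over $i$,
$$\sum_{\sigma\in F}\sum_i\bigl(1-t_i/w_i(\sigma)\bigr)^+=\sum_i\sum_e(|e|-t_i)^+\le d|F|,$$
and (1) follows.

In general, take a large $M$. Replace each symbol of weight $w$ by $\lfloor Mw\rfloor$ copies of weight $1$, each pattern by all combinations of copies of its entries, and $t_i$ by $\lceil Mt_i\rceil$. More than $\lceil Mt_i\rceil$ copies can only come from symbols of total weight more than $t_i$, so no new heavy sets appear. Apply the first case and let $M\to\infty$. Some $\sigma\in F$ has a copy satisfying (1) for infinitely many $M$, and so satisfies (1) itself. ∎

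We turn this into a prediction rule by the leave-one-out method of [12]. A *scheme* specifies, for each $x$ in some set of objects, a finite weighted alphabet $\Sigma(x)$, a threshold $t(x)>0$, and subsets $\Sigma_h(x)\subseteq\Sigma(x)$ for $h\in\mathcal H$. It attaches to each sequence $x_1,\dots,x_j$ of these objects the set of patterns
$$F:=\bigcup_h\prod_i\Sigma_h(x_i).$$
An *item* is either a blank or a pair $(x,a)$ with $a\in\Sigma(x)$. It *agrees* with $h$ if it is blank or $a\in\Sigma_h(x)$.

**Lemma 2.** *Suppose that $t(x)+\gamma\le k\gamma$ for all $x$, and that no sequence of objects has a heavy set of size $d+1$. There is a rule that turns any $n$ items, and a uniformly random position in $\{1,\dots,n+1\}$, into lists $R(x)\subseteq\Sigma(x)$ of weight less than $t(x)+\gamma$. If these items and a test item are i.i.d. and agree with a fixed $h$, the probability that the test item is a pair $(x,a)$ with $a\notin R(x)$ is at most $kd/(n+1)$.*

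*Proof.* Fix a sequence of objects. The hypothesis of Lemma 1 passes to non-empty subsets of $F$. So we can remove the patterns one by one, each satisfying (1) in the set from which it is removed. For a line $e$ of $F$ in direction $i$, let $R(e)$ be what remains of $e$ when its remaining weight is first less than $t(x_i)+\gamma$.

If $\sigma\in e\setminus R(e)$, the remainder of $e$ weighed at least $t(x_i)+\gamma$ just before $\sigma$ was removed. It then contributed at least $1/k$ to (1). Hence each $\sigma$ is left out in at most $kd$ directions.

To define $R(x)$, insert $x$ among the $n$ items at the given position and delete the blanks. Output $R(e)$ for the line $e$ determined by the known symbols, or $\emptyset$ if there is no such line.

With the test item inserted in this way, the $n+1$ items are i.i.d. and independent of the position. Their non-blank symbols form a pattern of $F$, so at most $kd$ of the $n+1$ positions lead to an error. ∎

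### 4.2 Elimination

In this subsection $\mathcal H$ is finite and $d(\gamma,K)\le d$. The *cells at $x$* are the atoms of positive measure into which the sets $h(x)$ with $\kappa_h(x)\le K$ divide their union.

A *requirement* is a blank or has one of two forms.

- A *cover requirement* $(x,y)$ is *met* by $h$ if $\kappa_h(x)\le K$ and $y$ lies in a cell contained in $h(x)$. A predictor $A$ *fails* it if $y\notin A(x)$.
- A *size requirement* $(x,u)$, with $u\in[0,K]$, is *met* by $h$ if $\kappa_h(x)\le u$. A predictor $A$ *fails* it if $\mu(A(x))\ge u+4\gamma$.

Blanks are always met and never failed. Put
$$k:=K/\gamma+3,\qquad T:=1+\lceil\log_{4/3}k\rceil.$$

Shrinking a list in rounds is familiar from multiclass boosting [3]. Here the list has an extra symbol $\bot$, which stands for the possibility that the competitor is cheap. Its weight forces each round to discard either this possibility or a substantial set of labels.

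**Lemma 3.** *There is a procedure that turns any $Tn$ requirements into a predictor $A$ with $\mu(A(x))<K+2\gamma$ for all $x$. If these requirements and a test requirement are i.i.d. and are met by a fixed $h\in\mathcal H$, then $A$ fails the test requirement with probability at most $Tkd/(n+1)$.*

*Proof.* The procedure has $T$ rounds, each applying Lemma 2 to a fresh block of $n$ requirements. It maintains a union of cells $A(x)$ and a number $b(x)\ge0$.

*The first round.* Let $\Sigma(x)$ be the cells at $x$, weighted by $\mu$, and let $t(x):=K+\gamma$. Let $\Sigma_h(x)$ be the cells contained in $h(x)$ if $\kappa_h(x)\le K$, and empty otherwise. A cover requirement whose label lies in a cell gives the item consisting of its object and that cell. All other requirements give blanks.

Suppose a set $G$ of patterns shows that $I$ is heavy. Add to $G$ all patterns obtained by replacing entries by $\bot$, and take all budgets to be $K$. The new patterns are realised by the same predictors. Each line of the enlarged set contains $\bot$ and all the cells of some line of $G$. This is an excess cube, so $|I|\le d$ and Lemma 2 applies. Set $A(x):=\bigcup R(x)$ and $b(x):=0$. Then $\mu(A(x))<K+2\gamma$.

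*The other rounds.* Let $g(x):=\mu(A(x))-b(x)$, and call $x$ *active* if $g(x)\ge4\gamma$. Inactive objects are left alone. For active $x$, put
$$s(x):=b(x)+g(x)/4,\qquad t(x):=\mu(A(x)).$$
Notice that $s(x)=\mu(A(x))-3g(x)/4<K$ and $t(x)+\gamma\le k\gamma$.

Let $\Sigma(x)$ consist of the cells in $A(x)$, weighted by $\mu$, and of $\bot$, with weight $g(x)/2$. The set $\Sigma_h(x)$ contains those of these cells that lie in $h(x)$, provided $\kappa_h(x)\le K$. It also contains $\bot$ if $\kappa_h(x)\le s(x)$.

At an active object, a cover requirement with $y\in A(x)$ gives the cell of $y$ as its symbol, and a size requirement with $u\le s(x)$ gives $\bot$. All other requirements give blanks. Requirements met by $h$ thus give items that agree with $h$.

A line of weight more than $t(x)$ must contain $\bot$, since all the cells together weigh $t(x)$. Its cells have total measure more than
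$$\mu(A(x))-g(x)/2=s(x)+g(x)/4\ge s(x)+\gamma.$$
A heavy set therefore gives an excess cube with budgets $s(x_i)$, and Lemma 2 applies again. Update each active $x$ as follows.

- If $\bot\notin R(x)$, raise $b(x)$ to $s(x)$.
- If $\bot\in R(x)$, replace $A(x)$ by the union of the cells in $R(x)$. Its measure is less than $t(x)+\gamma-g(x)/2\le t(x)-g(x)/4$.

In both cases the new gap is at most $3g(x)/4$. By the choice of $T$, at the end
$$\mu(A(x))<b(x)+4\gamma\quad\text{for all }x.\tag{2}$$

*Failures.* If the final $A$ fails a cover requirement met by $h$, then in some round that requirement gave a cell outside $R(x)$. If $A$ fails a size requirement $(x,u)$, then $b(x)>u$ by (2). So in some round $b(x)$ was raised to $s(x)>u$. In that round the requirement gave the symbol $\bot$, and $\bot\notin R(x)$.

Thus every failure is an error in the sense of Lemma 2 in some round. Apply that lemma conditionally on the earlier rounds and sum over the rounds. ∎

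## 5 Proofs of Theorems 2–4

### 5.1 Proof of Theorem 2

*Reduction to finite classes.* It suffices to construct a learner for each finite subclass, with a common sample size $m$. Indeed, the learners form a weak-\* compact subset of $L^\infty(\pi^{m+1})$. For each $Q$, the expected coverage is the integral of $\phi$ against an integrable density, and so is weak-\* continuous. The expected size is a supremum of such integrals, obtained by restricting the test label to sets of finite measure, and so is lower semicontinuous.

Hence the learners that respect the size constraint and compete with a given $h$, for all $Q$, form a closed set. If every finite subclass has a learner, these closed sets have the finite intersection property and therefore a common point.

From now on $\mathcal H$ is finite. Our learners see a label only through its cell, so they are measurable.

*Selection.* Suppose we have a finite family $\mathcal G$ of predictors, with empirical coverages $\widehat{\operatorname{cov}}$ and sizes $\widehat{\operatorname{size}}$. Let $\Delta$ be the largest of the numbers
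$$|\widehat{\operatorname{cov}}(A)-\operatorname{cov}_Q(A)|,\qquad |\widehat{\operatorname{size}}(A)-\operatorname{size}_Q(A)|/s,\qquad A\in\mathcal G.$$
Put $\theta_A:=\min\{1,s/\widehat{\operatorname{size}}(A)\}$. Choose $A$ maximising $\theta_A\widehat{\operatorname{cov}}(A)$, output it with probability $\theta_A$, and output the empty predictor otherwise.

Since $1-\theta_A\le(\widehat{\operatorname{size}}(A)/s-1)^+$, the output satisfies, on average over this last choice,
$$\operatorname{size}_Q\le s(1+\Delta),\qquad \operatorname{cov}_Q\ge\max_{A\in\mathcal G}\Bigl(\widehat{\operatorname{cov}}(A)-\bigl(\widehat{\operatorname{size}}(A)/s-1\bigr)^+\Bigr)-\Delta.\tag{3}$$
If $\mathbb E\Delta\le\eta$ for all $Q$, we keep the output only with probability $1/(1+\eta)$. This makes the expected size at most $s$ and costs at most $\eta$ in coverage.

*Candidates.* We use the reduction of Hopkins, Kane, Lovett, and Mahajan [13], running the procedure once for each possible competitor. Put
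$$\eta:=\epsilon/15,\quad\gamma:=\eta s,\quad K:=s/\eta,\quad n:=\lceil Tk(d+1)/\eta^2\rceil,\quad N:=Tn,$$
where $d$ is the excess dimension of the original class at scale $(\gamma,K)$, assumed finite.

Take $N$ examples and toss a fair coin for each. Given $h\in\mathcal H$, turn an example $(x,y)$ into a requirement as follows. On heads, use the cover requirement $(x,y)$ if $h$ meets it. On tails, use the size requirement $(x,\kappa_h(x))$ if $\kappa_h(x)\le K$. Otherwise use a blank.

Let $A_h$ be the output of Lemma 3, with the same coins and random positions for all $h$. By induction on the rounds, the run depends on $h$ only through which of the $N$ items are blank. So $\mathcal G:=\{A_h\mid h\in\mathcal H\}$ has at most $2^N$ elements.

Each candidate has $\mu(A(x))/s\le2/\eta$. Compute the empirical quantities on $N':=\lceil2(N+2)/\eta^4\rceil$ further examples. Hoeffding's maximal inequality gives
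$$\mathbb E\Delta\le\frac2\eta\sqrt{\frac{\ln(4\cdot2^N)}{2N'}}\le\eta.$$

*Analysis.* Fix $h$ with $c\operatorname{size}_Q(h)\le s$. Let $f$ be the probability, given $A_h$, that it fails a fresh requirement generated as above. Lemma 3 gives $\mathbb Ef\le\eta^2$.

By Markov's inequality, $\kappa_h(x)>K$ with probability at most $\eta$. At such objects $\mu(A_h(x))<\kappa_h(x)+2\gamma$. Atoms of measure zero have probability zero. Therefore
$$\operatorname{cov}_Q(A_h)\ge\operatorname{cov}_Q(h)-\eta-2f,\qquad \operatorname{size}_Q(A_h)/s\le1+4\eta+4f/\eta.$$
By (3), the expected coverage of the selected predictor is at least
$$\operatorname{cov}_Q(h)-\mathbb E\bigl(5\eta+2f+4f/\eta+3\Delta\bigr)\ge\operatorname{cov}_Q(h)-14\eta.$$
Enforcing the size constraint brings the loss to $15\eta=\epsilon$. Finally, $k=\eta^{-2}+3$, so
$$N+N'=O\bigl((d+1)\eta^{-8}\ln^2(1/\eta)\bigr).\qquad∎$$

### 5.2 Proof of Theorem 3

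We choose the distribution at random so that the labels worth covering at an unseen coordinate are conditionally uniform on a set that the learner cannot afford.

Let $F$ be the cube, $\bar s$ the average of its budgets, and $r:=\beta d$. Since $d\ge4K/\gamma$, we have $\beta\ge\gamma/(8K)$. Let $s$ be a multiple of $\gamma/8$ in $[\bar s+\gamma/4,\bar s+3\gamma/8]$. Fix $W\subseteq\mathbf Y$ of finite measure, to be taken large.

Since every line contains a cell, $F$ has patterns without $\bot$. For such a pattern $z$ and an $r$-element set $I\subseteq\{1,\dots,d\}$, define $Q_{z,I}$ as follows. Draw an index $i$ uniformly and take the object $x_i$. Draw the label uniformly, with respect to $\mu$, from the cell $z_i$ if $i\in I$ and from $W$ otherwise. Let $\mathcal Q$ be the set of these distributions.

Since every line contains $\bot$, replacing the entries of $z$ outside $I$ by $\bot$ gives a pattern of $F$. A predictor realising it has coverage at least $\beta$ and expected price at most $\bar s+\beta K\le s$. Hence $\operatorname{opt}_Q(s)\ge\beta$ on $\mathcal Q$.

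Consider a learner that uses $n\le\gamma d/(16K)\le r/2$ examples and has expected size at most $s+\gamma/8$ for all $Q\in\mathcal Q$. Draw $z$ with probability proportional to $\prod_j\mu(z_j)$, and draw $I$ uniformly and independently. Let $i$ and $y$ be the index and label of a test example, and put
$$V:=\mu(\Gamma(x_i)),\qquad D:=(s_i+\gamma-V)^+.$$
Then $\mathbb EV\le\bar s+\gamma/2$, so $\mathbb ED\ge\gamma/2$. Also $D\le2K$. If $U$ is the event that $i$ is not among the training indices, then
$$\mathbb E(D\mathbf 1_U)\ge\gamma/2-2Kn/d\ge\gamma/4.$$

Condition on the training examples, their indices, the membership of these indices in $I$, the number $\tau$, the index $i$, and $(z_j)_{j\ne i}$. This determines $\Gamma$, $D$, and $U$. On $U$, the event $i\in I$ has conditional probability at least $(r-n)/d\ge\beta/2$.

Given also $i\in I$, the cell $z_i$ is distributed on its line proportionally to $\mu$. So $y$ is uniform on a set of measure at least $s_i+\gamma$, and $\Gamma(x_i)$ misses it with probability at least
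$$\Bigl(1-\frac V{s_i+\gamma}\Bigr)^+\ge\frac D{2K}.$$
It follows that
$$\mathbb P\bigl(i\in I,\ y\notin\Gamma(x_i)\bigr)\ge\frac{\beta\gamma}{16K}\ge\frac{\gamma^2}{128K^2}.$$

On the other hand, $\mathbb P(i\in I)=\beta$ and $\mathbb P(i\notin I,\ y\in\Gamma(x_i))\le\mathbb EV/\mu(W)$. The expected coverage, averaged over $(z,I)$, is thus at most
$$\beta-\frac{\gamma^2}{128K^2}+\frac{2K}{\mu(W)}.$$
This is less than $\beta-\epsilon_0$ when $\mu(W)$ is large enough. ∎

### 5.3 Proof of Theorem 4

As in Section 5.1, we may assume that $\mathcal H$ is finite. We replace the enumeration of competitors by sample compression, using the minimax construction of [6] with a vote that preserves sizes.

Take $\gamma=1/4$. Budgets can be rounded down to integers, so $d(1/4,K)=d(1,K)$; write $d$ for this value for the original class. The predictors of Lemma 3 now have at most $K$ labels at each object. They fail $(x,u)$, for an integer $u$, exactly when $|A(x)|>u$.

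Put $\delta:=1/(2K+4)$, $n:=\lceil Tk(d+1)/\delta\rceil$, and $N:=Tn$. Given examples $(x_j,y_j)$, $j=1,\dots,m$, and $h\in\mathcal H$, let $E_h$ consist of the size requirements $(x_j,|h(x_j)|)$ and the cover requirements $(x_j,y_j)$ with $y_j\in h(x_j)$.

By Lemma 3, for every probability measure on $E_h$, some run on $N$ elements of $E_h$ has failure probability at most $\delta$. The minimax theorem gives a distribution over runs under which each requirement in $E_h$ is failed with probability at most $\delta$.

Draw $M:=\lceil3\delta^{-1}\ln(4m)\rceil$ runs from it. By Chernoff's bound, a given requirement is failed by a fraction $2\delta$ or more of them with probability at most $1/(4m)$. Since $|E_h|\le2m$, there are $M$ runs such that every requirement is failed by a fraction less than $1/(K+2)$.

Let $B(x)$ be the set of labels omitted at $x$ by a fraction less than $1/(K+2)$ of the runs. It has three properties.

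- If $y_j\in h(x_j)$, then $y_j\in B(x_j)$.
- $|B(x)|\le K$ for all $x$, since any $K+1$ labels of $B(x)$ would appear together in some run.
- $|B(x_j)|\le|h(x_j)|$. Otherwise take $|h(x_j)|+1$ labels of $B(x_j)$. By a union bound over at most $K+2$ events, some run contains them all and does not fail $(x_j,|h(x_j)|)$, which is impossible.

So $B$ has at least the empirical coverage of $h$ and at most its empirical size.

The predictor $B$ is described by $L:=MN$ indices of examples, a tag in $\{\text{cover},0,\dots,K\}$ for each, and $MT$ positions in $\{1,\dots,n+1\}$. There are at most $(2m(K+2))^L$ such descriptions. Let $\mathcal G$ be the family of all the predictors they describe. Each has at most $K$ labels at every object.

For a fixed description the predictor depends on at most $L$ examples. When $m\ge2L$ and $s\ge1$, Hoeffding's inequality for the other examples and a union bound give
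$$\mathbb E\Delta=O\Bigl(K\sqrt{L\ln(Km)/m}\Bigr).$$

If $\operatorname{size}_Q(h)\le s$, then $\mathbb E(\widehat{\operatorname{size}}(h)/s-1)^+\le K/\sqrt m$. By (3), the selection rule therefore has expected size at most $s$ and loses $O(K\sqrt{L\ln(Km)/m})$ in coverage. Since $L=O((d+1)K^3\ln^2(2K)\ln m)$, the theorem follows. ∎

**Remark.** The factor $d/\epsilon^2$ in Theorem 4 cannot be improved in general. Take binary classifiers, labels in $\{0,1\}$, and $s=K=1$, so that $d$ is the VC dimension. A learner with inclusion probabilities $\phi_0,\phi_1$ yields a classifier that predicts $1$ with probability $(1+\phi_1-\phi_0)/2$. Its expected accuracy exceeds the learner's expected coverage by $\mathbb E(1-\phi_0-\phi_1)/2\ge0$. The classical lower bound $\Omega(d/\epsilon^2)$ for $d\ge2$ ([8], Chapter 14) therefore applies.

## 6 Conclusion

The excess dimension decides whether a class of set predictors can be learned under a constraint on expected size, either exactly or within a given factor. We have not settled the following questions.

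- *Dependence on the accuracy.* We do not expect the exponent $8$ in Theorem 2 or the factor $K^5$ in Theorem 4 to be optimal. The scales in Theorems 2 and 3 are only polynomially related.
- *A single size.* Theorem 1 concerns learnability for all $s$. For one fixed $s$, Theorem 2 gives only a sufficient condition.
- *More general spaces.* Uncountable object spaces and singular label distributions would need a replacement for the compactness argument of Section 5.1.
- *Computation.* Our learners are not efficient, and it would be useful to know for which classes the elimination procedure can be run in polynomial time.
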